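\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\z}{\mathbf z}

\begin{document}

\title{Feedback Integrators \\ Beyond the Dahlquist Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback of the errors in constraints and first integrals can make a divergent linear multistep method converge, even though the feedback vanishes on the invariant level set. We prove this for compact regular level sets that satisfy a curvature condition, which can always be arranged by adding coordinates. The method may be any irreducible one of order $p\ge2$ that has no parasitic growth parameter equal to one and lies outside an exceptional class containing the leapfrog rule. It then converges with order $p$ and preserves the constraints to $O(h^{p+1})$ for all time. In particular, $k$ steps give order $2k$. The gains are periodic in time and have size $O(h^{-2})$, or $O(h^{-1-\varepsilon})$ with auxiliary variables. Conversely, gains of size $o(h^{-1})$ cannot compensate for a root outside the unit disc, and no periodic feedback damps the errors of an explicit exceptional method. The results are applied to the Suslov problem on $\operatorname{SO}(3)$ and to general nonholonomic systems with compact regular level sets.
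\end{abstract}

\tableofcontents

\section{Introduction}

Feedback integrators were introduced by Chang, Jim\'enez and Perlmutter \cite{CJP} and carried over to nonholonomic mechanical systems by Chang and Perlmutter \cite{CP}. One extends the equations of motion to a Euclidean space, adds a feedback term that vanishes on the level set $\Lambda$ of the constraints and first integrals, and hands the result to an existing integration scheme. The freedom to choose this scheme is presented in \cite{CP} as a main advantage of the approach, although the supporting theorem concerns one-step methods. Here we ask how far this freedom extends among the linear multistep methods
\begin{equation}\label{lmm}
\sum_{j=0}^k\alpha_jx_{n+j}=h\sum_{j=0}^k\beta_jF(t_{n+j},x_{n+j}),\qquad \alpha_k=1,\quad t_n=nh,
\end{equation}
with generating polynomials $\rho(\zeta)=\sum\alpha_j\zeta^j$ and $\sigma(\zeta)=\sum\beta_j\zeta^j$.

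By Dahlquist's theory \cite{Da}, convergence requires the roots of $\rho$ to lie in the closed unit disc, with those on the circle simple. This root condition limits the order to $k+2$, and to $k$ for explicit methods, whereas formulas of orders $2k$ and $2k-1$ exist. The standard ways around the barrier change the scheme. They use off-step points \cite{GS}, cycle through several formulas \cite{DH}, or solve a boundary value problem \cite{BT}. Parasitic solutions are likewise usually suppressed through the design of the method; see, for example, \cite{BHN}.

The literature on invariant manifolds, which includes stabilization \cite{Ba,ACR}, projection \cite{Ei} and the modification of multistep methods for constrained mechanics \cite{AFS}, starts from methods that satisfy the root condition. The restriction looks unavoidable, since an unstable root also amplifies errors tangent to $\Lambda$, and a feedback that vanishes on $\Lambda$ appears not to see them.

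We show that it does see them when $\Lambda$ is curved. The tangent space turns through an angle of order $h$ in each step. The difference of two exact solutions turns with it, but a parasitic error does not, unless its growth parameter $\sigma(\zeta)/(\zeta\rho'(\zeta))$ equals one. A tangential parasitic error therefore leaves a trace of relative size $h$ in the first integrals, and this trace can be amplified and fed back along $\Lambda$.

Call the method \eqref{lmm} \emph{exceptional} if
\begin{equation}\label{exceptional}
\beta_0=\alpha_0\beta_k\quad\text{and}\quad|\alpha_0|\ge1 .
\end{equation}
The leapfrog rule is an example. Suppose that $\Lambda$ is compact, regular and curved in the sense of assumption A2 below. Suppose also that the method is irreducible, has order $p\ge2$, and has growth parameter different from one at every root $\zeta\ne1$ of $\rho$. Our results are the following.
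\begin{enumerate}
\item If the method is not exceptional, a feedback that is linear in the constraint errors makes it converge with its full order $p$, wherever the roots of $\rho$ lie. With starting errors $O(h^{p+1})$, the constraint errors remain $O(h^{p+1})$ for all time. The gains repeat after a fixed number of steps. Their size is $O(h^{-2})$, and auxiliary variables reduce it to $O(h^{-1-\varepsilon})$ for any $\varepsilon>0$.
\item The exponent $1$ cannot be lowered if $\rho$ has a root outside the closed unit disc. Every feedback with Lipschitz constant $o(h^{-1})$ then fails.
\item If the method is explicit and exceptional, no continuous autonomous or periodic feedback damps its errors, whatever its size.
\end{enumerate}
The first result goes outside the class of feedbacks in \cite{CP}: our gains depend on $h$ and on time, and they need not be positive.

Several ingredients have antecedents. Ranocha and Ketcheson \cite{RK} found a vector field whose behaviour off an invariant circle makes the explicit midpoint Runge--Kutta method exactly conservative. Periodicity is used against the Dahlquist barrier in \cite{DH}, where the formula varies rather than the vector field. Stabilization by periodic output gains is due to Aeyels and Willems \cite{AW}, Leonov \cite{Le} and Artstein and Weiss \cite{ArW}. Our Lemma~\ref{lemma:siso} is a form of Leonov's theorem, and we prove it by the Ma\~n\'e--Bochi--Viana device of exchanging expanding and contracting directions \cite{BV}. The two lower bounds use standard cone and volume arguments; for volume preservation by the leapfrog rule see \cite{SS}. To our knowledge, the use of the curvature of an invariant manifold to dispense with the root condition is new.

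Section~2 contains the construction and the lower bounds. Section~3 treats the methods of maximal order and the backward differentiation formulas, gives concrete gains of period two for the explicit two-step method of order three, and verifies the assumptions for nonholonomic systems.

\section{Feedback for Linear Multistep Methods}

We first reduce the problem to a linear recurrence that depends only on the method. We then construct gains that stabilize this recurrence, and finally prove the lower bounds.

\subsection{Design of the Feedback}

Let $X$ be a smooth vector field on an open set $U\subset\R^d$, and let $f:U\to\R^m$, $m\ge1$, be smooth. In the setting of \cite{CP}, the components of $f$ are the equations of the phase space, the constraint momenta, and the deviations of the remaining first integrals. Our assumptions are these.
\begin{itemize}
\item[A1.] The set $\Lambda=f^{-1}(0)$ is nonempty and compact, $Df$ is onto at each of its points, and $X$ is tangent to $\Lambda$.
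\item[A2.] For every $y\in\Lambda$ the following linear map is injective:
\[
Q(y):T_y\Lambda\to\R^m,\qquad Q(y)v=D^2f(y)(X(y),v).
\]
\item[A3.] The method has order $p\ge2$, the polynomials $\rho$ and $\sigma$ are coprime, and $\zeta\rho'(\zeta)\ne\sigma(\zeta)$ at every root $\zeta\neq1$ of $\rho$.
\end{itemize}
Up to an identification of the normal space with $\R^m$, the map $Q$ is the second fundamental form of $\Lambda$ with one argument equal to $X$. Assumption A3 places no restriction on the moduli of the roots.

For $y\in\Lambda$ let $L(y):\R^m\to T_y\Lambda$ be the pseudoinverse of $Q(y)$, and put
\[
S=QL,\qquad G=Df^T(Df\,Df^T)^{-1}.
\]
Then $LQ=I$, $S$ is an orthogonal projection, $LS=L$ and $Df\,G=I$. Shrinking $U$, extend $L$, $S$ and $G$ smoothly to $U$.

Fix an integer $r\ge0$ and let $\mu=h^{-1/(r+1)}$. Introduce auxiliary variables $u^1,\dots,u^r\in\R^m$ and write $u^0=f(x)$. The feedback integrator system is
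\begin{subequations}\label{fi}
\begin{align}
\dot x&=X(x)+\frac1h\Big[\mu\,a\,Lu^r+G\big(bS+c(I-S)\big)u^0\Big],\\
\dot u^i&=\frac1h\Big[\mu\,u^{i-1}+\big(c_*S+c(I-S)\big)u^i\Big],\qquad 1\le i\le r.\label{fi:u}
\end{align}
\end{subequations}
Here $c_*$ is a constant, and $a,b,c$ are scalar periodic functions of $t/h$. Only their values $a_n,b_n,c_n$ at $t=nh$ matter. On $\Lambda\times\{0\}$ the system reduces to $\dot x=X(x)$. On a fixed compact neighbourhood of this set its Lipschitz constant is $O(h^{-1-1/(r+1)})$. For $r=0$ there are no auxiliary variables, and near $\Lambda$ the system has the form $\dot x=X-A_h(t,x)\nabla V$ with $V=\frac12|f|^2$ and a matrix gain $A_h$.

A polynomial $q=\sum q_j\zeta^j$ acts on sequences by $(qz)_n=\sum q_jz_{n+j}$, and products of sequences are taken termwise. Put
\[
\chi=\zeta\rho'-\sigma,\qquad \sigma_1=\zeta\sigma',\qquad \tau=\sigma\chi-\rho\sigma_1 .
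\]
Consistency gives $\rho(1)=\chi(1)=\tau(1)=0$. The scaled errors will be governed by the recurrences
\begin{subequations}\label{model}
\begin{align}
\rho\,\xi&=\sigma(a\,o^r),\label{model:a}\\
\rho\,o^0-\chi\,\xi+\sigma_1(a\,o^r)&=\sigma(b\,o^0)+g,\label{model:b}\\
\rho\,o^i&=\sigma(c_*o^i+o^{i-1}),\label{model:c}\\
\rho\,w^0=\sigma(c\,w^0)+g',\qquad \rho\,w^i&=\sigma(c\,w^i+w^{i-1}),\label{model:d}
\end{align}
\end{subequations}
where $1\le i\le r$ and $g,g'$ are constants.

\begin{definition}\label{def:adm}
A constant $c_*$ and periodic real sequences $a,b,c$ are \emph{admissible gains} if the following conditions hold.
\begin{itemize}
\item[G1.] For every $n$, equations \eqref{model} can be solved uniquely for the unknowns with index $n+k$.
\item[G2.] For $g=g'=0$, along every solution $\xi_n$ converges and the other unknowns tend to zero.
\item[G3.] For $g=g'=1$ there is a periodic solution.
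\end{itemize}
\end{definition}

Condition G2 replaces the root condition. Condition G3 prevents the amplified truncation error from producing a drift along $\Lambda$, which would cost one order.

\subsection{Convergence and Conservation}

\begin{theorem}\label{thm:conv}
Assume A1 and A2. Let the method have order $p\ge2$ and let the gains be admissible. Then there are $\epsilon,h_0,K>0$ and $\vartheta\in(0,1)$ with the following property. Let $h\le h_0$, let $y(t)$ be a trajectory of $X$ in $\Lambda$, and suppose that
\[
|x_j-y(jh)|+\sum_{i=1}^r|u_j^i|\le\delta\le\epsilon h^2,\qquad 0\le j<k.
\]
Then the method applied to \eqref{fi} has a solution that stays in a fixed compact subset of $U\times\R^{rm}$, and for all $n\ge0$
\begin{align}
|f(x_n)|&\le K(\vartheta^n\delta+h^{p+1}),\label{est:f}\\
|x_n-y(nh)|&\le Ke^{Knh}(\delta/h+h^p).\label{est:x}
\end{align}
For an implicit method this solution is locally unique at each step. The estimates remain valid if an error of size at most $h^{p+2}$ is added to each equation \eqref{lmm}.
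\end{theorem}

\begin{proof}
Write $\z_n$ for the list of unknowns in \eqref{model}, and put $\|\z\|_n^2=\sum_{j<k}|\z_{n+j}|^2$. We apply \eqref{model} componentwise to $\xi,o^i,g\in\R^d$ and $w^i,g'\in\R^m$. By G2, an unforced solution has a limit $\mathbf s$, in which $\xi$ equals some vector $s$ and the other entries vanish. This vector is a fixed linear combination of the initial values of $\xi$ and the $o^i$. Choose a common multiple $N\ge k$ of the periods in Definition~\ref{def:adm} so large that every unforced solution satisfies
\begin{equation}\label{contract}
\|\z-\mathbf s\|_N\le\tfrac14\|\z\|_0 .
\end{equation}
Implied constants below may depend on $N$, and are uniform over $\Lambda$.

\emph{Scaled coordinates.} Consider the indices $0\le n<N+k$. Fix $\eta\in\Lambda$, let $\varphi_t$ be the flow of $X$, and put
\[
y_n=\varphi_{nh}(\eta),\qquad e_n=x_n-y_n,\qquad J_n=Df(y_n),\qquad \phi^i_n=\mu^{r+1-i}u^i_n .
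\]
In particular $\phi_n^0=f(x_n)/h$. Let $P$ be the orthogonal projection onto $T_\eta\Lambda$, and let $Q,L,S$ without argument denote values at $\eta$. Define $\z_n$ by
\[
\xi_n=Pe_n,\qquad o^i_n=L\phi^i_n,\qquad w^i_n=(I-S)\phi^i_n ,
\]
so that $\phi^i_n=Qo^i_n+w^i_n$. The map $x\mapsto(P(x-y_n),f(x))$ is a chart near $y_n$, uniformly for small $h$. Hence $\z_n\in(T_\eta\Lambda)^{r+2}\times(\ker S)^{r+1}$ serves as a coordinate for $(x_n,u^1_n,\dots,u_n^r)$.

Suppose that $|\z_{n+j}|\le E$ for $0\le j\le k$, where $h^p\le E\le h$, and write $E'=hE+E^2/h$. At these indices $e=O(E)$ and $Je=h\phi^0+O(E^2)$. It follows that $Df(\eta)e=O(hE)$, and so $e=\xi+O(hE)$. We also have
\[
J_n=J_{n+j}-jh\,D^2f(\eta)(X(\eta),\cdot)+O(h^2),\qquad J_{n+j}L(y_{n+j})=0 .
\]
Differentiating $Df\,X=0$ along $\Lambda$ gives $Df\,DX=-Q$ on $T_\eta\Lambda$. Together these facts yield
\begin{equation}\label{three}
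\begin{aligned}
h^{-1}J_ne_{n+j}&=\phi^0_{n+j}-jQ\xi_{n+j}+O(E'),\\
J_n\big(X(x_{n+j})-X(y_{n+j})\big)&=-Q\xi_{n+j}+O(E'),\\
h^{-1}J_nL(x_{n+j})\phi^r_{n+j}&=-jS\phi^r_{n+j}+O(E').
\end{aligned}
\end{equation}
Since the method has order $p$, the error equation is
\begin{align*}
\rho\,e=\sigma\Big[&h\big(X(x)-X(y)\big)+aL(x)\phi^r\\
&+hG(x)\big(bS(x)+c(I-S(x))\big)\phi^0\Big]+h^{p+1}T(\eta)+O(h^{p+2}),
\end{align*}
where $T$ is a smooth function on $\Lambda$. The last term includes the errors allowed in the statement. Apply the isomorphism $(P,h^{-1}J_n)$ to this equation. The first component is \eqref{model:a} up to $O(E')$. By \eqref{three}, the second is
\[
\rho\,\phi^0-\chi(Q\xi)+\sigma_1(aS\phi^r)
=\sigma\big((bS+c(I-S))\phi^0\big)+h^pDf(\eta)T(\eta)+O(E').
\]
Now apply $L$ and $I-S$ to this equation and to the scaled discretization of \eqref{fi:u}. We find that one step of the method is equivalent to \eqref{model}, with
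\[
g=h^pL\,Df(\eta)T(\eta),\qquad g'=h^p(I-S)Df(\eta)T(\eta),
\]
and with a remainder $O(E')$. The same expansions show that the remainder has Lipschitz constant $O(h+E/h)$ in $\z_{n+k}$.

\emph{One block of $N$ steps.} The subsystem \eqref{model:d} is decoupled from the rest. By G3 and linearity, the recurrences with this forcing therefore have an $N$-periodic solution $h^p\z^*(\eta)$, where $\z^*$ is smooth in $\eta$. Put
\[
\mathcal R=\|\z-h^p\z^*(\eta)\|_0
\]
and suppose that $\mathcal R\le\epsilon_1h$. For small $\epsilon_1$ and $h$, condition G1 and the contraction principle, applied $N$ times, give locally unique values $\z_k,\dots,\z_{N+k-1}$. They are bounded by some $E=O(\mathcal R+h^p)$, and they differ by $O(E')$ from the solution of \eqref{model} with the same initial values. By \eqref{contract} there is $s\in T_\eta\Lambda$ with $|s|=O(\mathcal R)$ and
\[
\|\z-h^p\z^*(\eta)-\mathbf s\|_N\le\tfrac14\mathcal R+O(E').
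\]

Start the next block from the point $\eta'\in\Lambda$ nearest to $y_N+s$. Then $\varphi_{jh}(\eta')=y_{N+j}+s+O(hE)$ for $j<k$, while $P,L,S$ and $\z^*$ change by $O(h)$. In the new coordinates $\xi$ is thus replaced by $\xi-s+O(hE)$, and the other entries change by $O(hE)$. The new value of $\mathcal R$ satisfies
\[
\mathcal R'\le\tfrac14\mathcal R+O(E')\le\tfrac12\mathcal R+O(h^{p+1})\le\epsilon_1h
\]
for small $\epsilon_1$ and $h$. Here we used $2p-1\ge p+1$.

\emph{Iteration.} With $\eta_0=y(0)$ we have $\mathcal R_0=O(\delta/h+h^p)$, which is at most $\epsilon_1h$ if $\epsilon$ and $h$ are small. For the $l$th block we obtain
\[
\mathcal R_l\le2^{-l}\mathcal R_0+O(h^{p+1}),\qquad |\eta_{l+1}-\varphi_{Nh}(\eta_l)|=O(\mathcal R_l).
\]
In this block $|f(x_n)|=h|\phi_n^0|=O(h\mathcal R_l+h^{p+1})$, which gives \eqref{est:f}. The flow $\varphi_t$ has Lipschitz constant at most $e^{Kt}$ on $\Lambda$, so summation of the jumps gives \eqref{est:x}. Finally, all iterates lie within $O(h)$ of $\Lambda\times\{0\}$.
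\end{proof}

\subsection{Existence of Admissible Gains}

\begin{lemma}[cf.\ \cite{Le}]\label{lemma:siso}
Let $(A,B,C)$ be a real, controllable and observable system of dimension $\nu$ with one input and one output. Suppose that its transfer function $W$ is not invariant under $\zeta\mapsto\omega\zeta$ for any root of unity $\omega\ne1$. If $|\det(A+\kappa BC)|<1$ for some real $\kappa$, then some product of matrices $A+\kappa_nBC$, $\kappa_n\in\R$, has spectral radius less than one.
\end{lemma}

\begin{proof}
For $\kappa\ne0$ the eigenvalues of $A+\kappa BC$ are the solutions of $W=1/\kappa$. For all but countably many $\kappa$ they are simple and nonzero, and no quotient of two of them is a root of unity. Absorbing such a gain into $A$, we may assume that $A$ has these properties and that $|\det A|<1$. Put $B_n=A^{-n-1}B$ and $C_n=CA^n$. By Vandermonde's determinant, the $B_n$ form a basis when $n$ runs through any arithmetic progression of length $\nu$, and so do the $C_n$.

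We first show that if $\mathsf U$ is a $\nu\times i$ matrix and $\mathsf V$ is an $i\times\nu$ matrix, with $0<i<\nu$, then $\det(\mathsf VM'\mathsf U)=0$ for some product $M'$. Suppose not. The determinant is affine in each gain and never vanishes, so it depends only on the number $\ell$ of factors. The matrix $\Gamma=\mathsf U(\mathsf VA^\ell\mathsf U)^{-1}\mathsf VA^\ell$ is a projection of rank $i$. Gains $\kappa,\kappa'$ at positions $0\le j<n<\ell$, with all other gains zero, give $M'=A^\ell(I+\kappa'B_nC_n)(I+\kappa B_jC_j)$ and
\begin{align*}
\frac{\det(\mathsf VM'\mathsf U)}{\det(\mathsf VA^\ell\mathsf U)}
={}&(1+\kappa C_j\Gamma B_j)(1+\kappa'C_n\Gamma B_n)\\
&+\kappa\kappa'(C_j\Gamma B_n)\big(C_n(I-\Gamma)B_j\big).
\end{align*}
Hence $(C_j\Gamma B_n)(C_n(I-\Gamma)B_j)=0$ whenever $j<n$. By van der Waerden's theorem, there is $\ell_0$ such that every two-colouring of $\ell_0$ consecutive integers contains a monochromatic progression of length $\nu$. Take $\ell=2\ell_0$. Since $\Gamma\ne0$ and $\Gamma\ne I$, neither $C_j\Gamma$ nor $(I-\Gamma)B_j$ vanishes along such a progression. So both are nonzero for some $j<\ell_0$. For the same reason, both $C_j\Gamma B_n$ and $C_n(I-\Gamma)B_j$ are nonzero for some $n$ with $\ell_0\le n<2\ell_0$. This is a contradiction.

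For a product $M$ of $\ell$ factors with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_\nu|$, put
\[
s_i(M)=\ell^{-1}\log|\lambda_1\cdots\lambda_i|\in[-\infty,\infty),\qquad s_0(M)=0 .
\]
Call $(t_1,\dots,t_\nu)\in\R^\nu$ attainable if for every $\epsilon>0$ some product has $s_i<t_i+\epsilon$ for all $i$, and set $t_0=0$. We claim that attainability is preserved when one entry $t_i$, $0<i<\nu$, is replaced by $\frac12(t_{i-1}+t_{i+1})$.

Let $M$ be a product. If $|\lambda_i|=|\lambda_{i+1}|$, then $s_i(M)$ already equals the mean of its neighbours. Otherwise $\wedge^iM$ has a simple dominant eigenvalue $\lambda=\lambda_1\cdots\lambda_i$. Its spectral projection is $\mathsf E=\wedge^i(\mathsf U\mathsf V)$, where $\mathsf U\mathsf V$ is the spectral projection of $M$ for $\lambda_1,\dots,\lambda_i$. The product $M'$ found above satisfies $\mathsf E(\wedge^iM')\mathsf E=0$. For every $\lambda'$ with $|\lambda\lambda_{i+1}/\lambda_i|<\lambda'<|\lambda|$ we have $\wedge^iM^n=\lambda^n\mathsf E+O(\lambda'^n)$, and therefore
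\[
\big\|\big(\wedge^i(M'M^n)\big)^2\big\|=O(|\lambda|^n\lambda'^n).
\]
It follows that $\limsup_n s_i(M'M^n)\le\frac12(s_{i-1}(M)+s_{i+1}(M))$. Gelfand's formula gives $\limsup_ns_j(M'M^n)\le s_j(M)$ for every $j$. This proves the claim.

Start from $t_i=s_i(A)$ and perform these replacements cyclically. This is the Gauss--Seidel iteration for the discrete Laplace equation, and it converges to $t_i=(i/\nu)\log|\det A|$. Hence some attainable vector has $t_1<0$.
\end{proof}

The lemma also applies to an output $o=CZ+Dv$ with a direct term. Indeed, $v=bo$ is equivalent to $v=\kappa CZ$ when $b=\kappa/(1+D\kappa)$, and the value of $\kappa$ with $1+D\kappa=0$ can be avoided by a small perturbation.

\begin{theorem}\label{thm:gains}
If the method satisfies A3 and is not exceptional, then admissible gains exist for every $r\ge0$.
\end{theorem}

\begin{proof}
We use the identity
\begin{equation}\label{tau}
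\frac{\tau}{\sigma^2}=\zeta\frac{d}{d\zeta}\Big(\frac\rho\sigma\Big)-1 .
\end{equation}
It shows that $\tau\not\equiv0$, because $\log\zeta$ is not rational. By A3, the root $1$ of $\rho$ is simple and is the only common root of $\rho$ and $\tau$. If $\rho/\sigma$ were invariant under $\zeta\mapsto\omega\zeta$ with $\omega\ne1$, then $\omega$ would be another common root by \eqref{tau}. So $\rho/\sigma$ has no such symmetry.

\emph{The gains $c_*$ and $c$.} Put $\rho_*=\rho-c_*\sigma$ and $\theta=(\alpha_0-c_*\beta_0)/(1-c_*\beta_k)$. If $\beta_0=\alpha_0\beta_k$, then $\theta=\alpha_0$, and $|\alpha_0|<1$ since the method is not exceptional. Otherwise $\theta$ is a nonconstant M\"obius function of $c_*$. In either case
\[
1-c_*\beta_k\ne0,\qquad|\theta|<1,\qquad|\alpha_0\theta|<1
\]
for all $c_*$ in some interval. Choose $c_*$ in it so that $\rho_*$ and $\tau$ are coprime, which excludes finitely many values.

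The system $\rho w=\sigma v$ has a minimal realization of dimension $k$. With the constant gain $v=c_*w$ its determinant has modulus $|\theta|$. Lemma~\ref{lemma:siso} gives a periodic sequence $c$ for which $\rho w=\sigma(cw)$ is uniquely solvable and exponentially stable. The triangular system \eqref{model:d} then has the same properties, and so it has a periodic solution for $g'=1$.

\emph{The gain $a$ and a first choice of $b$.} Let $a\ne0$ be a small constant, and regard $v=bo^0$ as an input. Equations \eqref{model:a}--\eqref{model:c} take the form $\mathcal Pz=qv+g\mathbf e$, where $z=(\xi,o^0,\dots,o^r)$, $\mathcal P$ and $q$ are polynomial matrices of degree at most $k$, and $\mathbf e$ is a coordinate vector. Elimination gives
\[
\det\mathcal P=\Delta:=\rho^2\rho_*^r-a\sigma^r\tau .
\]
It also shows that the transfer functions from $v$ to $\xi$ and to $o^0$ are
\[
\frac{a\sigma^{r+2}}{\Delta}\qquad\text{and}\qquad W=\frac{\rho\sigma\rho_*^r}{\Delta}.
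\]
For small $a$, the polynomial $\Delta$ has degree $k(r+2)$ and is coprime to $\sigma$. In particular the leading coefficient $\mathcal P_k$ is invertible. The equations are therefore equivalent to their observer form
\[
Z^1_n=\mathcal P_kz_n-q_kv_n,\qquad Z^i_{n+1}=Z^{i+1}_n-\mathcal P_{k-i}z_n+q_{k-i}v_n\quad(1\le i\le k),
\]
with $Z^{k+1}=g\mathbf e$. We write it as
\[
Z_{n+1}=AZ_n+Bv_n+gB',\qquad o^0_n=CZ_n+Dv_n,\qquad Z_n\in\R^{k(r+2)}.
\]
The transfer function to $\xi$ has degree $k(r+2)$, so $(A,B)$ is controllable.

The unforced solution $\xi\equiv1$, $o^i\equiv0$ corresponds to a vector $Z_c\ne0$ with $AZ_c=Z_c$ and $CZ_c=0$. At a root of $\rho\rho_*^r$ we have $\Delta=-a\sigma^r\tau$, which vanishes only if the root is $1$. Thus exactly one factor $\zeta-1$ cancels in $W$, and the quotient system modulo $Z_c$ is controllable and observable.

For the constant gain $b=c_*$, the characteristic polynomial is proportional to $\rho\rho_*^{r+1}-a\sigma^r\tau$. The modulus of the determinant tends to $|\alpha_0\theta^{r+1}|<1$ as $a\to0$, and it is the same on the quotient. Moreover,
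\[
\frac1W=\frac\rho\sigma-a\,\frac{\sigma^{r-1}\tau}{\rho\rho_*^r}.
\]
A given rotation $\omega\neq1$ leaves this function invariant for at most one $a$, and only rotations of order at most $k(r+2)$ can occur. We can therefore fix a small $a$ for which Lemma~\ref{lemma:siso} applies to the quotient. It gives a finite sequence of gains $\kappa_n$ whose product $M$ satisfies $M^n\to Z_c\,\ell$ exponentially. Here $\ell$ is a row vector with $\ell M=\ell$ and $\ell Z_c=1$. Periodic repetition of these gains ensures G1 and G2.

\emph{Removal of the drift.} Let $g=1$, and let $\mathcal M$ be the affine map produced by this sequence of gains. It has a fixed point modulo $Z_c$, say $\mathcal MZ_*=Z_*+\gamma Z_c$. If $\gamma=0$, then G3 holds. Suppose that $\gamma\ne0$, and write $\mathcal AZ=AZ+B'$.

By controllability, $\ell A^iB\ne0$ for some $i\ge0$. We also have $C\mathcal A^jZ_*\ne0$ for some $j\ge0$. Otherwise there would be a solution with $v=o^0=0$, and it would satisfy
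\[
\rho_*^r\,o^r=0,\qquad \rho\rho_*^r\,\xi=0,\qquad -\chi\,\xi+a\sigma_1o^r=1 .
\]
Since $\zeta-1$ divides $\chi$, the polynomial $\rho\rho_*^r/(\zeta-1)$ annihilates the left side of the last equation. It does not vanish at $\zeta=1$, so it does not annihilate the right side.

Let $\mathcal N_\kappa$ be the affine map produced by $j$ zero gains, then the gain $\kappa$, then $i$ zero gains. We have
\[
\ell\mathcal N_\kappa Z_*=\ell\mathcal N_0Z_*+\gamma'\kappa,\qquad\gamma'=(\ell A^iB)(C\mathcal A^jZ_*)\ne0,
\]
and
\[
\mathcal M^n\mathcal N_\kappa Z=Z_*+n\gamma Z_c+M^n(\mathcal N_\kappa Z-Z_*).
\]
For large $n$ and $|\kappa|\le n^2$, this map is a contraction modulo $Z_c$. Hence there are unique $Z_\kappa\in Z_*+\ker\ell$ and $\gamma_\kappa\in\R$, continuous in $\kappa$, with $\mathcal M^n\mathcal N_\kappa Z_\kappa=Z_\kappa+\gamma_\kappa Z_c$. The difference $Z_\kappa-Z_*$ is exponentially small in $n$. Applying $\ell$, we find
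\[
\gamma_\kappa=n\gamma+\gamma'\kappa+O(1),
\]
uniformly for $|\kappa|\le n^2$. So $\gamma_\kappa=0$ for some $\kappa$ in this range. Its modulus tends to infinity with $n$, and thus $1+D\kappa\ne0$ for large $n$. Periodic repetition of the gains in $\mathcal M^n\mathcal N_\kappa$ gives G1--G3.
\end{proof}

\subsection{Lower Bounds}

In this subsection $F_n=F(t_n,\cdot)$ is a vector field in an arbitrary dimension $d$, and it may depend on $h$. Thus nonlinear feedbacks and auxiliary variables are allowed.

\begin{theorem}\label{thm:small}
Suppose that $\rho$ has a root outside the closed unit disc. There is $\epsilon_0>0$, depending only on the method, with the following property. If every $F_n$ has Lipschitz constant at most $\epsilon_0/h$ on a compact set $\mathcal K$, then the starting values of solutions of \eqref{lmm} that stay in $\mathcal K$ form a null set. Those that stay for $n$ steps form a set whose measure is exponentially small in $n$.
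\end{theorem}

\begin{proof}
Split $\R^k=E^u\oplus E^c$ according to the eigenvalues of the companion matrix of $\rho$ outside and inside the closed unit disc. Choose an inner product, making the splitting orthogonal, in which this matrix expands $E^u$ by at least $\lambda$ and has norm at most $\lambda'$ on $E^c$, where $1<\lambda'<\lambda$. Tensor these spaces with $\R^d$.

Let $\delta_n$ consist of $k$ consecutive differences of two solutions in $\mathcal K$. It evolves by the companion matrix up to an error $O(\epsilon_0|\delta_n|)$. For small $\epsilon_0$ the cone $|\delta^u|\ge|\delta^c|$ is therefore invariant, and $|\delta^u_{n+1}|\ge\lambda'|\delta^u_n|$ in it. On each affine subspace parallel to $E^u\otimes\R^d$, the starting values that survive $n$ steps thus form a set of diameter $O(\lambda'^{-n})$. Fubini's theorem completes the proof.
\end{proof}

\begin{theorem}\label{thm:exc}
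Let the method be exceptional, and let $F_n:U\to\R^d$ be continuous and periodic in $n$. If the method is implicit, assume that each $\Psi_n=\mathrm{id}-h\beta_kF_n$ is a $C^1$ diffeomorphism onto its image. Then, apart from a null set of starting values, every solution that stays in a compact subset of $U$ returns arbitrarily close to its starting values infinitely often. In particular,
\[
\limsup_{n\to\infty}|f(x_n)|\ge\max_{j<k}|f(x_j)| .
\]
\end{theorem}

\begin{proof}
Put $Y_n=\Psi_n(x_n)$, so that $Y_n=x_n$ for an explicit method. By \eqref{exceptional}, the method takes the form
\[
Y_{n+k}=-\alpha_0Y_n+H_n(Y_{n+1},\dots,Y_{n+k-1})
\]
with continuous $H_n$. One step is therefore injective on $k$-tuples and multiplies Lebesgue measure by $|\alpha_0|^d\ge1$. The starting values whose solutions stay in a given compact set form a set of finite measure, which the period map sends into itself. If $|\alpha_0|>1$, this set is null. If $|\alpha_0|=1$, Poincar\'e's recurrence theorem applies to it. Now exhaust $U$ by countably many compact sets.
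\end{proof}

\begin{corollary}
Assume A1--A3, and consider continuous time-periodic feedbacks that may depend on $h$ and use auxiliary variables.
\begin{enumerate}
\item An explicit method admits a feedback for which the conclusion of Theorem~\ref{thm:conv} holds if and only if it is not exceptional.
\item Suppose that a method is not exceptional and that $\rho$ has a root outside the closed unit disc. Then the infimum of the exponents $s$ for which such a feedback exists with Lipschitz constant $O(h^{-s})$ on compact sets equals $1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Existence follows from Theorems~\ref{thm:conv} and~\ref{thm:gains}, with $s=1+1/(r+1)$ for any $r$. Conversely, for small $h$ the starting values allowed in Theorem~\ref{thm:conv} contain a nonempty open set on which $|f(x_0)|>Kh^{p+1}$. For an explicit exceptional method, \eqref{est:f} on this set contradicts Theorem~\ref{thm:exc}. Theorem~\ref{thm:small} excludes $s<1$.
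\end{proof}

\begin{remark}
Some curvature is needed. Suppose that an open part of $\Lambda$ is open in an affine subspace. An explicit method started there remains in that subspace, and never activates the feedback, until it leaves that part of $\Lambda$. We do not claim that A2 itself is necessary.
\end{remark}

\section{Applications}

\subsection{Methods of Maximal Order and Backward Differentiation}

\paragraph{Maximal Order.} The divided difference with nodes $0,0,1,1,\dots,k,k$ annihilates polynomials of degree $2k$. It defines the implicit $k$-step method of order $2k$, for which $\alpha_0=-1$ and $\beta_0=\beta_k\ne0$. Omitting one copy of the node $k$ gives the explicit method of order $2k-1$, for which $\beta_0\ne0$. Neither method is exceptional.

To verify A3, put $\z_0(s)=\rho(e^s)-s\sigma(e^s)=O(s^{p+1})$. Then $\tau=\sigma\z_0'-\sigma_1\z_0$ at $\zeta=e^s$. Thus $\tau$ vanishes at $1$ to order at least $p$, and to order at least $p+1$ if $\sigma(1)=0$. On the other hand, $\tau\not\equiv0$ by \eqref{tau}, and $\deg\tau\le p$ in both cases. Hence $\sigma(1)\ne0$ and $\tau$ is a multiple of $(\zeta-1)^p$. Since $\tau=\sigma\chi$ at the roots of $\rho$, assumption A3 follows for $k\ge2$.

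\paragraph{Backward Differentiation.} For the $k$-step formula we have $\sigma=\beta_k\zeta^k$ and $\rho/\sigma=\sum_{j=1}^k(1-1/\zeta)^j/j$. By \eqref{tau}, $\tau=-\beta_k^2\zeta^k(\zeta-1)^k$. Since $\alpha_0\ne0$ and $\beta_0=0$, the formula satisfies A3 for $k\ge2$ and is not exceptional. It violates the root condition for $k\ge7$.

\begin{corollary}
Assume A1 and A2, and let $k\ge2$. For the implicit $k$-step method of order $2k$, the explicit one of order $2k-1$, and the backward differentiation formula of order $k$, there are feedback integrators \eqref{fi} that converge with these orders from starting values accurate to one order more.
\end{corollary}

\subsection{The Explicit Two-Step Method of Order Three}

The proof of Theorem~\ref{thm:gains} gives no useful bound on the period. For the standard example of a divergent method,
\begin{equation}\label{dahl}
x_{n+2}+4x_{n+1}-5x_n=h(4F_{n+1}+2F_n),
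\end{equation}
whose parasitic root is $-5$, period two is enough. We take $r=0$ and write $o=o^0$. Here $\chi=2(\zeta^2-1)$ and $\sigma_1=4\zeta$, and G1 holds automatically.

\paragraph{Stability.} With $(c_0,c_1)=(-5/2,\,61/54)$, the unforced equation \eqref{model:d} gives $w_2=\frac{14}{27}w_1$ and $w_3=w_4=0$. For $g=0$, eliminating $\xi$ from \eqref{model:a} and \eqref{model:b} gives
\[
(\zeta-1)(\zeta+5)^2\,o=4(\zeta-1)^2(ao)+(\zeta+5)(4\zeta+2)(bo).
\]
Let $(p_2,p_1,p_0)$ and $(q_2,q_1,q_0)$ be the values of
\[
(9-4a-4b,\quad 15+8a-22b,\quad -25-4a-10b)
\]
at $(a_0,b_0)$ and $(a_1,b_1)$, respectively. The Floquet multipliers $z$ of this recurrence solve
\[
z(z+p_1)(z+q_1)=(p_2z+p_0)(q_2z+q_0).
\]
They all vanish if $p_0=0$, $p_1+q_1=p_2q_2$ and $p_1q_1=p_2q_0$. With $b_0=t$, these conditions read $a_0=-(25+10t)/4$ and
\begin{align*}
(144+24t)a_1+(114+24t)b_1&=326+96t,\\
-(144+312t)a_1+(1110+984t)b_1&=480t-325 .
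\end{align*}
The determinant is $10368(t+1)(3t+17)$, so the gains are continuous functions of $t\in[-5/2,-2]$. For each such $t$, the sequence $o$ vanishes after finitely many steps. Then $\rho\xi=\chi\xi=0$, so $\xi$ is eventually constant. This proves G2.

\paragraph{Order.} Take two-periodic sequences with $(o_0,o_1)=(a_1,-a_0)$ and $\xi=ao/4$. They satisfy \eqref{model:a}. They satisfy \eqref{model:b} with a constant $g$ precisely when
\[
\gamma(t):=a_0(4+2a_1-b_1)+a_1(4+2a_0-b_0)=0 .
\]
At $t=-5/2$ we have $a_0=0$ and $a_1=625/2736$, so $\gamma>0$. At $t=-2$ we have $(a_0,a_1,b_1)=(-5/4,\,457/1728,\,1955/1188)$, so $\gamma<0$. Hence $\gamma$ has a zero in between. There $a_0\ne0$, so $o\not\equiv0$, and G2 forces $g\ne0$. Dividing by $g$, and using the stability of \eqref{model:d}, we obtain G3. Numerically,
\[
(a_0,b_0)\approx(-0.461,\,-2.316),\qquad(a_1,b_1)\approx(0.272,\,1.364).
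\]
The same gains serve for every system satisfying A1 and A2.

\subsection{The Suslov Problem on $\operatorname{SO}(3)$}

\paragraph{Equations of Motion.} In the notation of \cite{CP}, the system is
\[
\dot R=R\hat\Omega,\qquad\dot\Pi=\Pi\times\Omega+\lambda\,\mathbb Ie,\qquad\Pi\cdot e=0,
\]
where $\Omega=\mathbb I^{-1}\Pi$, $e\cdot\mathbb Ie=1$ and $\lambda=-e\cdot(\Pi\times\Omega)$.

\paragraph{Extension.} We use the extension of \cite{CP} to $\{\det R>0\}\subset\R^{12}$, written in the coordinates $(R,\pi)$ with $\Pi=R^T\pi$. On $\operatorname{SO}(3)$ the vector $\pi$ is the spatial angular momentum. For an energy $E_0>0$ let
\[
f=\big(R^TR-I,\ \ \pi\cdot Re,\ \ \tfrac12\Pi\cdot\Omega-E_0\big)\in\R^6\times\R\times\R .
\]

\begin{lemma}
This system satisfies A1 and A2.
\end{lemma}

\begin{proof}
On $\Lambda$ we have $\Omega\ne0$ and $\Omega\cdot\mathbb Ie=0$, so $\Omega$ and $e$ are linearly independent. This gives A1, with $\Lambda$ diffeomorphic to $\operatorname{SO}(3)\times\operatorname{S}^1$.

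Let $v=(R\hat\eta,R\psi)$ be a tangent vector with $Qv=0$. The first component of $Qv$ is
\[
-\hat\Omega\hat\eta-\hat\eta\hat\Omega=2(\Omega\cdot\eta)I-\eta\Omega^T-\Omega\eta^T .
\]
Taking the trace gives $\Omega\cdot\eta=0$, and then $\eta=0$. Tangency now says that $\psi$ is orthogonal to $e$ and to $\Omega$. The second component of $Qv$, which comes from the nonholonomic constraint, is $\psi\cdot(\Omega\times e)$. Hence $\psi=0$.
\end{proof}

\paragraph{Feedback Integrators.} All the methods above therefore apply with no additional coordinates. For example, take \eqref{dahl} with the gains of the preceding subsection and starting errors $O(h^4)$. It converges with order three. The deviation from $\operatorname{SO}(3)$, the constraint error and the energy error are $O(h^4)$ for all time.

\subsection{General Nonholonomic Systems}

Suppose that the extension procedure of \cite{CP} produces a system satisfying A1. Then A2 can be obtained by enlarging the ambient space, independently of $h$ and of the method.

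If $X$ has zeros on $\Lambda$, first append the oscillator $\dot s_1=-s_2$, $\dot s_2=s_1$ and add $s_1^2+s_2^2-1$ to $f$. We may thus assume that $X$ has no zeros on $\Lambda$. Next append a symmetric matrix $\Theta$ with $\dot\Theta=Xx^T+xX^T$, and add the first integral $\Theta-xx^T$ to $f$. The new level set is the graph of $x\mapsto xx^T$ over $\Lambda$, so it satisfies A1. A nonzero tangent vector has a nonzero $x$-component $v$, and the new component of $Q$ sends it to
\[
-(Xv^T+vX^T)\ne0 .
\]
So A2 holds. Theorems~\ref{thm:conv} and~\ref{thm:gains} consequently cover every compact regular level set of a nonholonomic system, including those that contain equilibria.

\section{Conclusion}

On a compact regular level set that is curved as in A2, the root condition is not needed for a feedback integrator with periodic high gains. Among explicit methods satisfying A3, the only remaining obstruction is \eqref{exceptional}. When a root lies outside the unit disc and auxiliary variables are allowed, the critical exponent of the gain is one. These are results on what feedback can achieve, and we make no claim of efficiency: the constants may be large, and we have run no simulations. We leave open the methods with a parasitic growth parameter equal to one, and the highest order attainable with time-independent gains.

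\end{document}
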